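\documentclass[a4paper]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\title{A $(2+o(1))\ln n$ Parallel Time Population Protocol for Majority with
$\log^{O(1)}n$ States, and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A population protocol is run by $n$ anonymous nodes that meet in uniformly
random pairs, and one unit of parallel time consists of $n$ meetings. In the
\emph{majority} problem every node starts out black or white, and all nodes must
output the more common color. Ben-Nun, Kopelowitz, Kraus and Porat solved this
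problem in $O(\log^{3/2}n)$ parallel time with symmetric interactions, and Doty
et al.\ later reached the optimal order $O(\log n)$.

We show that with poly-logarithmically many states, and success probability
$1-o(1)$, the optimal parallel time is $2\ln n\pm O(\log\log n)$. Every protocol
with $s$ states needs $2\ln n-6\ln s-O(\log\log n)$ time to succeed with
probability $2/3$, even if its transitions are randomized and may read a perfect
global clock. Conversely, a deterministic symmetric protocol with $\log^{O(1)}n$
states, designed for a known $n$, is always correct and stabilizes in
$2\ln n+O(\log\log n)$ time with probability $1-O(1/\log n)$. With unbounded
memory, random gossip solves majority in $(3/2+o(1))\ln n$ time. Thus, having
only $n^{o(1)}$ states raises the leading constant.
\end{abstract}

\section{Introduction}

In the population protocol model of Angluin et al.~\cite{AADFP}, each of $n$
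nodes holds a state from a set $S$. In every step a scheduler picks two distinct
nodes uniformly at random, and a transition function maps their two states to two
new states. The output of a node is a function of its state. The \emph{parallel
time}, or just \emph{time}, is the number of steps divided by $n$. A protocol is
\emph{symmetric} if it does not use the order of the two nodes. An execution has
\emph{stabilized} once its outputs are correct and no sequence of interactions
can change them. As in~\cite{BKKP}, a $\langle f(n),g(n)\rangle$ protocol is one
that uses $f(n)$ time and $g(n)$ states. Protocols may depend on $n$.

\paragraph{Majority.}
Every node starts in one of two input states, black or white. The \emph{gap} of
the input is the absolute difference between the sizes of the two color classes,
and is assumed to be positive. All nodes must output the color of the larger
class.

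\paragraph{Previous work.}
Alistarh et al.~\cite{AGV} solved majority in poly-logarithmic time by averaging,
using polynomially many states. With $O(\log n)$ states, the stabilization time
went from $O(\log^2n)$~\cite{AAG} to $O(\log^{5/3}n)$~\cite{BEFKKR}. Ben-Nun et
al.~\cite{BKKP} observed that the obstacle to a better bound was the inaccuracy
of the nodes' counters. They replaced the counters by a power-of-two choices
clock that works with symmetric interactions, and obtained an
$\langle O(\log^{3/2}n),O(\log n)\rangle$ protocol. Doty et al.~\cite{DEGSSU},
again with a new clock, obtained an $\langle O(\log n),O(\log n)\rangle$
protocol.

For lower bounds, every protocol needs $\Omega(\log n)$ time~\cite{AGV}, since it
takes about $\frac12\ln n$ time until every node has interacted. No argument that
only follows the spread of information can prove more than
$(3/2+o(1))\ln n$. By that time, with probability $1-o(1)$, every node has heard
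from every other node~\cite{BS,Haigh,CRRZ}, so nodes with unbounded memory and
random identifiers know the whole input. The stronger time lower bounds
of~\cite{AAEGR,AAG} concern stabilization with fewer than logarithmically many
states. We are not aware of an earlier result that determines the leading
constant under a bound on the number of states.

\paragraph{Our results and techniques.}
The approach of~\cite{BKKP} raises two questions: how much time can be saved by
making the clock more accurate, and how much time is lost by insisting on
symmetric interactions? We answer both, up to an additive $O(\log\log n)$, for
protocols with poly-logarithmically many states. Let
\[
 T(n,d)=\ln\frac nd+\max\Big\{\ln\frac nd,\ \frac12\ln n\Big\},
 \qquad\text{so that } T(n,1)=2\ln n .
\]
\begin{itemize}
\item For every gap $d\le n/2$, a protocol with $s$ states needs
$T(n,d)-6\ln s-20\ln\ln n$ time in order to succeed with probability $2/3$ on
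inputs with gap $d$ (Theorem~\ref{thm:lower}). The transition function may be
randomized and asymmetric, and it may depend on the number of the current step,
which is a perfect clock. The protocol is not required to stabilize, and neither
monotonicity nor output dominance is assumed.
\item Given $n$ and $d$, there is a deterministic symmetric protocol with
$\log^{O(1)}n$ states that is always correct, and that on inputs with gap at
least $d$ stabilizes in $T(n,d)+O(\log\log n)$ time with probability
$1-O(1/\log n)$ (Theorem~\ref{thm:upper} and Corollary~\ref{cor:stable}).
\end{itemize}
So in this range of states, a perfect clock, random bits and asymmetry together
save only $O(\log\log n)$ time. Our protocol uses more states than those
of~\cite{BKKP,DEGSSU}, and its time bound fails with probability $O(1/\log n)$
rather than $n^{-\Omega(1)}$. We do not determine the best constant for
$O(\log n)$ states, or for the expected time.

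The time $2\ln n$ consists of three periods. Consider two executions whose inputs
differ in one node. For $\ln n$ time, their configurations can be kept within
sampling noise of each other. It takes another $\frac12\ln n$ time until a typical
node can notice a difference of this size, and a final $\frac12\ln n$ time until
the last node interacts again. The main difficulty is in the first period. If the
two executions use the same schedule, then the set of nodes on which they may
differ grows like $e^{2t}$. We couple them so that this set grows like $e^{t}$,
and so does the $\chi^2$ distance between the configurations. The coupling gives
one of the executions a slightly wrong scheduler, but the same $\chi^2$ distance
shows that the error is statistically invisible.

Our protocol runs through the three periods at full speed. The nodes first
average their values, then add them, and finally broadcast the sign. Values are
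pairs of short floating point numbers, and no part of a value is ever rounded
away. The clock is \emph{additive}: two interacting nodes both adopt the sum of
their counters. Like the clock of~\cite{BKKP}, it keeps most nodes within
$O(\log\log n)$ time of each other, but it has no ties to break and sets no nodes
aside.

\subsection{Preliminaries}
We write $\log$ for $\log_2$, assume that $n$ is large, and round times to
multiples of $1/n$. A \emph{configuration} $X$ gives the number $X(a)$ of nodes in
each state $a$, and $\one_a$ is the unit vector of $a$. The change of a quantity
$Z$ in one step is $\Delta Z$, and $\E[\Delta Z]$ is always conditioned on the
past. An event holds w.h.p.\ if its probability is $1-n^{-\Omega(1)}$.

We use the Chernoff and Azuma bounds, Markov's inequality at a stopping time, the
chain rule for the Kullback--Leibler (KL) divergence, Pinsker's inequality, and
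the fact that the KL divergence is at most the $\chi^2$ divergence. We also use
the following.

\begin{lemma}[Diaconis and Freedman~\cite{DF}]\label{lem:df}
Suppose that an urn holds $n$ balls of at most $s$ types. The total variation
distance between the sequences of types in $N$ draws with replacement and in $N$
draws without replacement is at most $2sN/n$.
\end{lemma}

\section{A \texorpdfstring{$2\ln n-O(\log s+\log\log n)$}{2 ln n} Lower Bound}
\label{sec:lower}

Fix a protocol with $s$ states. Let $k=\lceil\ln n\rceil$ and $K=sk^3$. We assume
$K\le n^{1/3}$, since otherwise Theorem~\ref{thm:lower} is vacuous. All hidden
constants in this section are absolute. Let $1\le d\le n/2$, and let $X_0$ and
$Y_0$ be the inputs with gap $d$ and with a black and a white majority,
respectively. For configurations $X,Y$ let
\[
 D=Y-X,\qquad \Phi(X,Y)=\sum_{a\in S}\frac{D(a)^2}{\max\{X(a),1\}} .
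\]
Notice that $\Phi(X_0,Y_0)\le 6d^2/n$.

We describe a step as follows. An ordered pair of nodes is chosen, with states
$p$ and $q$. Their new states $p'$ and $q'$ are determined by $p$, $q$, the step
number, and fresh randomness $\omega$. We include in $\omega$ a fair coin that
decides which of the two nodes the protocol regards as the first. Hence, the
distribution of the multiset $\{p',q'\}$ is symmetric in $p$ and $q$.

\subsection{The First Period}

Throughout this subsection, $I\ge0$ is an integer with
\begin{equation}\label{eq:I}
 e^{I/n}\le \frac{n}{d^2K^4}.
\end{equation}

\paragraph{The joint process.}
Every node has an $X$-state and a $Y$-state, and these define two configurations
$X$ and $Y$. Some nodes are \emph{marked}, and the two states of an unmarked node
are equal. We start from $X_0$ and $Y_0$, with $d$ marked nodes that are black in
$X_0$ and white in $Y_0$. Let $M_X(a)$ be the number of marked nodes with
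$X$-state $a$, and define $M_Y(a)$ similarly. Thus, $X-M_X=Y-M_Y$. The process is
\emph{safe} if
\[
 M_X(a)\le X(a)/K\quad\text{and}\quad M_Y(a)\le Y(a)/K\qquad\text{for all }a\in S.
\]
A state $a$ is \emph{touched} if $M_X(a)+M_Y(a)>0$. An untouched state has
$D(a)=0$. When the process is safe, a touched state holds at least $K-1$ unmarked
nodes and has $Y(a)=(1\pm O(1/K))X(a)$.

We define two laws, $\PP_X$ and $\PP_Y$, for the process. Under $\PP_X$, a step of
a safe process is the following.
\begin{itemize}
\item Choose a uniformly random node $u$. Let $p$ be its $X$-state and $\tilde p$
its $Y$-state.
\item Choose a state $q$ with probability $(X(q)-[q=p])/(n-1)$. Let $v$ be the
first \emph{unmarked} node other than $u$ in state $q$. Such a node exists by
safety.
\item Let $u$ and $v$ interact in both configurations, with the same $\omega$. If
$u$ is marked, then mark $v$.
\end{itemize}
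The law $\PP_Y$ is the same, except that $q$ has probability
$(Y(q)-[q=\tilde p])/(n-1)$. Let $\zeta_0$ be the first step at which the process
is unsafe. Under $\PP_X$, the configurations $X_0,X_1,\dots$ are distributed as in
a real execution, and after $\zeta_0$ we continue them as a real execution. The
same holds for $Y$ under $\PP_Y$. Let $\F_i$ be the history of the first $i$ steps.

Given $u$, the two laws give the same probability to every untouched $q$. For a
touched $q$, the two probabilities are within a factor of $2$, and they differ by
at most $(|D(q)|+[q=p]+[q=\tilde p])/(n-1)$. Therefore,
\begin{equation}\label{eq:kl}
 \text{the KL divergence between the two laws of a step is }
 O\big((\Phi+1/K)/n\big).
\end{equation}

Marked nodes have a large effect on $\Phi$ when they enter rare states. To measure
this effect, consider a step that turns the $X$-states $p,q$ into $p',q'$, and let
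\[
 \ell=\sum_{a\in(p,q,p',q')}\frac1{X(a)+1},\qquad
 \rho^X=\Big([u\text{ is marked}]+\frac{M_X(p)}{X(p)}+\frac{M_X(q)}{X(q)}\Big)\ell ,
\]
where all counts are taken before the step. Define $\rho^Y$ in the same way from
the $Y$-states. For $i<\zeta_0$, let $r^X_i=\E_X[\rho^X_i\mid\F_i]$ and
$r^Y_i=\E_Y[\rho^Y_i\mid\F_i]$. Both are functions of $i$ and of the current
states and marks, so both are defined under either law.

The following lemma states that, apart from this effect, $\Phi$ grows at rate at
most $1$ in every protocol.

\begin{lemma}\label{lem:drift}
When the process is safe,
$\E_X[\Delta\Phi]\le(1+O(1/K))\,\Phi/n+O(r^X+r^Y)$.
\end{lemma}

\begin{proof}
Let $g_a=D(a)/X(a)$ for touched states, and $g_a=0$ for the others. Since $D$ is
integral, $|g_a|\le\Phi$. Let $\xi=\Delta X=\one_{p'}+\one_{q'}-\one_p-\one_q$ and
$\delta=\Delta D$. For a touched state,
$D(a)+\delta_a=g_a(X(a)+\xi_a)+(\delta_a-g_a\xi_a)$. By squaring, we obtain
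\begin{equation}\label{eq:identity}
 \Delta\Phi=2\sum_a g_a\delta_a-\sum_a g_a^2\xi_a
 +\sum_a\frac{(\delta_a-g_a\xi_a)^2}{\max\{X(a)+\xi_a,1\}} .
\end{equation}

In the last sum we use $(\delta_a-g_a\xi_a)^2\le2\delta_a^2+2g_a^2\xi_a^2$. The
vector $\delta$ vanishes unless $u$ is marked. Its entries are bounded, and it is
supported on the states that take part in the step. Moreover,
$\max\{X(a)+\xi_a,1\}$, $X(a)+1$ and $Y(a)+1$ are within constant factors of each
other. So, for some $\epsilon=O(1/K)$, the last sum is at most
\[
 O(\rho^X+\rho^Y)+\epsilon\,(g_p^2+g_q^2+g_{p'}^2+g_{q'}^2).
\]
The two laws of the step are within a factor of $2$, so
$\E_X[\rho^X+\rho^Y]\le r^X+2r^Y$.

For the first sum, let $G(p,q)=\E_\omega[g_{p'}+g_{q'}]-g_p-g_q$. This function is
symmetric, and $|G|\le4\Phi$. We have
$\E_X[\sum_a g_a\delta_a]=\E_X[G(\tilde p,q)-G(p,q)]$, and only a marked $u$
contributes. There are at most $n/K$ marked nodes, and so also
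$\sum_a|D(a)|\le2n/K$. Hence,
\begin{align*}
 \E_X\Big[\sum_a g_a\delta_a\Big]
 &=\sum_{a,b\in S}\frac{D(a)X(b)}{n(n-1)}\,G(a,b)\pm O\Big(\frac{\Phi}{Kn}\Big)\\
 &=\E_X[g_p\,G(p,q)]\pm O\Big(\frac{\Phi}{Kn}\Big),
\end{align*}
where both errors come from the term $[q=p]$ in the probability of $q$. Let
$y=g_p+g_q$. The distribution of $(p,q)$ is symmetric, so
$2\E_X[g_pG(p,q)]=\E_X[yG(p,q)]$.

Substituting in~\eqref{eq:identity}, up to an additive $O(\Phi/(Kn)+r^X+r^Y)$, the
drift of $\Phi$ is at most the expectation of
\[
 y(g_{p'}+g_{q'})-(1-\epsilon)(g_{p'}^2+g_{q'}^2)-y^2+(1+\epsilon)(g_p^2+g_q^2).
\]
Every real $x$ satisfies $yx-(1-\epsilon)x^2\le y^2/(4(1-\epsilon))$. So, whatever
the new states are, this expression is at most
$\frac12(g_p-g_q)^2+O(\epsilon)(g_p^2+g_q^2)$. Finally, $\E_X[g_p^2]=\Phi/n$, and
$\sum_aD(a)=0$ gives $\E_X[g_pg_q]=-\Phi/(n(n-1))$. Thus,
$\E_X[\frac12(g_p-g_q)^2]=\Phi/(n-1)$.
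\end{proof}

Next we show that a protocol cannot steer the marked nodes into rare states.

\begin{lemma}\label{lem:marks}
With $\PP_X$-probability $1-O(1/K)$, we have
\[
 \sum_{i\le I,\ i<\zeta_0}e^{-i/n}\,r_i^X\le K^2d/n,
\]
and $M_X(a)\le X(a)/K$ for all $a$ at all steps $i\le\min\{I,\zeta_0\}$. The same
holds for $Y$ under $\PP_Y$.
\end{lemma}

\begin{proof}
Let $\G_i$ be generated by the triples $(p,q,\omega)$ of the first $i$ steps.
These triples determine $X_i$. Let
\[
 m_i(a)=\E_X\big[M_{X,i}(a)\cdot[i<\zeta_0]\ \big|\ \G_i\big],\qquad
 h_i(a)=\frac{m_i(a)}{X_i(a)},
\]
where $0/0=0$. By the definition of safety, $m_i(a)=0$ unless $X_i(a)\ge K$. The
distribution of the next triple given $\F_i$ depends only on $X_i$, so this triple
reveals nothing more about the earlier marks. Given $\F_i$ and the triple, $u$ is
uniform among the nodes with $X$-state $p$. Therefore, coordinatewise,
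\begin{equation}\label{eq:m}
 m_{i+1}\le m_i+h_i(p)\,(\one_{p'}+\one_{q'}-\one_p).
\end{equation}

We bound $h_i$ by means of
$\Psi_i=\sum_aX_i(a)h_i(a)^k=\sum_am_i(a)^k/X_i(a)^{k-1}$. Perform the update of
$X$, and the update in~\eqref{eq:m}, in three parts.
\begin{itemize}
\item Remove one node and mass $h_i(p)$ from $p$. This leaves $h_i(p)$ unchanged
and decreases $\Psi$ by $h_i(p)^k$.
\item Remove one node and no mass from $q$. If $h_i(q)>0$, then $q$ currently has
$N\ge K-1\ge k^2$ nodes, and $\Psi$ increases by
$Nh_i(q)^k\big((1-1/N)^{1-k}-1\big)\le k\,h_i(q)^k$.
\item Add one node and mass $h_i(p)$ to each of $p'$ and $q'$. The function
$m^k/x^{k-1}$ is convex and homogeneous of degree one, and hence subadditive. So
$\Psi$ increases by at most $2h_i(p)^k$.
\end{itemize}
Each of $p$ and $q$ has distribution $X_i/n$. Thus,
$\E_X[\Psi_{i+1}\mid\G_i]\le(1+(k+1)/n)\Psi_i$. Also, $\Psi_0\le n(2d/n)^k$. So,
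with probability at least $1-1/n$, we have $\Psi_i\le n^2(2d/n)^ke^{(k+1)i/n}$ for
all $i$. Since $e^{I/n}\le n$ and $k\ge\ln n$, taking $k$th roots gives
\begin{equation}\label{eq:h}
 \max_ah_i(a)\le 2e^3\,\frac dn\,e^{i/n}\qquad\text{for all }i\le I.
\end{equation}

We claim that $\E_X[\sum_{i\le I}\ell_i]=O(s\ln n)$. The terms of $p$ and $q$ in
$\ell_i$ each have expectation at most $s/n$. For the other two terms, consider
$\sum_a\sum_{j=1}^{X(a)}1/j$, which always lies in $[0,s(1+\ln n)]$. In one step,
it changes by at least
\[
 \frac12\sum_{a\in(p',q')}\frac1{X(a)+1}-3\sum_{a\in(p,q)}\frac1{X(a)+1}.
\]
Summing over the at most $n\ln n$ steps proves the claim.

Notice that
$\E_X[\rho^X_i\cdot[i<\zeta_0]\mid\G_{i+1}]=(2h_i(p)+h_i(q))\,\ell_i$. Stop at the
first step that violates~\eqref{eq:h}. By the claim, the sums
$\sum e^{-i/n}\rho_i^X$ and $\sum e^{-i/n}r_i^X$, over the steps $i\le I$ before
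this step and before $\zeta_0$, both have expectation $O(Kd/n)$. So with
probability $1-O(1/K)$, inequality~\eqref{eq:h} holds and both sums are at most
$K^2d/n$.

Finally, let $W=\sum_aM_X(a)/X(a)$, and consider a step of a safe process.
Removing a node from a state $a$ increases $W$ by $O(M_X(a)/X(a)^2)$. Adding a
marked node to $a$ increases $W$ by $O(1/(X(a)+1))$, and adding an unmarked node
does not increase $W$. So $\Delta W\le O(\rho^X)$. On the event above,
\eqref{eq:I} gives $W=O(K^2de^{I/n}/n)=O(K^{-2})$, and so $W\le1/K$, at all steps
$i\le\min\{I,\zeta_0\}$. The proof for $Y$ is symmetric.
\end{proof}

\begin{lemma}\label{lem:first}
Let $f$ map configurations to $[0,1]$. Suppose that $|f(X)-f(Y)|\le\epsilon$
whenever $X$ and $Y$ have the same support and $\Phi(X,Y)\le1$. Then the real
executions from $X_0$ and $Y_0$ satisfy
$|\E f(X_I)-\E f(Y_I)|\le\epsilon+O(1/\ln n)$.
\end{lemma}

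\begin{proof}
Say that the joint process \emph{fails} at step $i\le I$ if (1) it is unsafe, or
(2) $\Phi_i>1/K$, or (3) it is safe and
$\sum_{j\le i}e^{-j/n}(r_j^X+r_j^Y)>2K^2d/n$. Let $\zeta$ be the first step of
failure, or $I$ if there is none. By~\eqref{eq:kl} and the chain rule, the two laws
of the process stopped at $\zeta$ have KL divergence $O(\ln n/K)=O(1/\ln^2n)$. So
their total variation distance is $O(1/\ln n)$.

A failure of type (1) or (3) contradicts either the $X$ part or the $Y$ part of
Lemma~\ref{lem:marks}. Each of these two events of the stopped process has
probability $O(1/K)$ under one of the laws, and hence probability $O(1/\ln n)$
under both.

For type (2), let $\lambda=1+(1+O(1/K))/n$ be the growth factor from
Lemma~\ref{lem:drift}, chosen so that $\lambda\ge e^{1/n}$. Then
$\lambda^I=O(e^{I/n})$. Since (3) does not occur before $\zeta$,
\[
 \E_X[\lambda^{-\zeta}\Phi_\zeta]\le\Phi_0+O(K^2d/n)=O(K^2d^2/n).
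\]
So $\PP_X[\Phi_\zeta>1/K]=O(K^3d^2e^{I/n}/n)=O(1/K)$.

Let $\mathcal E$ be the event that there is no failure. Up to $O(1/\ln n)$, the
two expectations in the lemma equal $\E_X[f(X_I);\mathcal E]$ and
$\E_Y[f(Y_I);\mathcal E]$, and the latter equals $\E_X[f(Y_I);\mathcal E]$. On
$\mathcal E$, the configurations $X_I$ and $Y_I$ have the same support and
$\Phi_I\le1$. The lemma follows.
\end{proof}

\subsection{The Second and Third Periods}

The remaining two arguments are standard. The first follows the set of nodes that
can influence a given node (see, e.g.,~\cite{SM}), and the second is the coupon
collector bound of~\cite{AGV}.

\begin{lemma}\label{lem:second}
Let $f(X)$ be the expected fraction of nodes that output black, $t$ time after a
given step at which the configuration is $X$. If $X$ and $Y$ have the same
support, then
\[
 |f(X)-f(Y)|\le 4se^{2t}/n+\sqrt{e^{2t}\,\Phi(X,Y)/n}.
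\]
\end{lemma}

\begin{proof}
Assign the states to the nodes by a random permutation. Then $f(X)$ is the
probability that a fixed node $v$ outputs black. Scan the schedule backwards from
the set $\{v\}$, and add every node that interacts with a member of the set. A set
of size $j$ grows in a step with probability at most $2j/n$, so the final size $N$
has $\E N\le e^{2t}$. Given the schedule and the random bits, the output of $v$ is
a function of the starting states of these $N$ nodes, which are $N$ draws without
replacement. For $N$ draws with replacement, the KL divergence of the sample from
$Y$ with respect to the sample from $X$ is at most $N\Phi/n$. By
Lemma~\ref{lem:df} and Pinsker's inequality, the two conditional probabilities
differ by at most $4sN/n+\sqrt{N\Phi/n}$. Now apply Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:third}
Fix a set of at least $n/K$ nodes. With probability at least $1-2/K$, one of them
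has no interaction during the next $\frac12\ln n-\ln K$ time.
\end{lemma}

\begin{proof}
A node misses a step with probability $1-2/n$, so it misses all of these steps
with probability at least $K^2/(2n)$. These events are pairwise negatively
correlated, and at least $K/2$ of them occur in expectation. Apply Chebyshev's
inequality.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $1\le d\le n/2$, where $n-d$ is even. Consider a protocol with $s$ states,
whose transition function may be randomized and may depend on the step number. Let
$t\le T(n,d)-6\ln s-20\ln\ln n$. Then, on one of the two inputs with gap $d$, the
probability that all nodes output the majority color at time $t$ is at most
$1/2+O(1/\log n)$.
\end{theorem}

\begin{proof}
We have $t\le T(n,d)-6\ln K-1$. If $d>n/K$, then $t\le\frac12\ln n-\ln K$. In one
of the two inputs at least $n/4$ nodes start with a wrong output, and
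Lemma~\ref{lem:third} completes the proof.

Otherwise, write $t=t_a+t_b+t_c$ with nonnegative terms, where
\begin{gather*}
 t_a\le\max\Big\{0,\ \ln\frac n{d^2}-4\ln K\Big\},\\
 t_b\le\min\Big\{\frac12\ln n,\ \ln\frac nd\Big\}-\ln K,\qquad
 t_c\le\frac12\ln n-\ln K .
\end{gather*}
This is possible since the three bounds add up to at least $T(n,d)-6\ln K$. Let
$f$ be as in Lemma~\ref{lem:second}, for the period of length $t_b$ that begins at
time $t_a$. Then $|f(X)-f(Y)|=O(1/K)$ whenever $X$ and $Y$ have the same support
and $\Phi(X,Y)\le6\max\{1,d^2/n\}$.

Let $\alpha_X$ and $\alpha_Y$ be the fractions of black outputs at time $t_a+t_b$
in the two executions. Then $|\E\alpha_X-\E\alpha_Y|=O(1/\ln n)$. This is immediate
if $t_a=0$, and follows from Lemma~\ref{lem:first} if $t_a>0$. By
Lemma~\ref{lem:third}, the success probability on $X_0$ is at most
$\Pr[\alpha_X>1-1/K]+2/K\le\E\alpha_X+O(1/K)$. Similarly, on $Y_0$ it is at most
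$1-\E\alpha_Y+O(1/K)$. The sum of the two is at most $1+O(1/\ln n)$.
\end{proof}

\section{A \texorpdfstring{$\langle2\ln n+O(\log\log n),\log^{O(1)}n\rangle$}{Matching} Protocol}
\label{sec:upper}

Suppose that the gap is at least $d$, where $d=1$ covers all inputs. Give black
nodes the value $1$ and white nodes the value $-1$. Exact pairwise averaging
preserves the mean and shrinks the variance like $e^{-t}$ (see, e.g.,~\cite{CDSZ}).
After slightly more than $\ln(n/d^2)$ time, the sum of the values is larger than
its sampling noise, and there is no more need to preserve it. From then on, both
nodes can adopt the \emph{sum} of their values. Then the mean grows like $e^{2t}$,
while the noise grows only like $e^t$.

We have to do this with few states, and the nodes cannot all switch rules at the
same moment. To deal with the switch, we view addition as doubling followed by
averaging, and we let a node double according to the clock of its \emph{partner}.
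In this way, all values are doubled at essentially the same rate.

\paragraph{Parameters.}
Let $L=\ln n$, $H=\lceil\log\log n\rceil+1$, and
$\tau=\max\{0,\ln(n/d^2)\}+c_\tau\ln L$. The constant $c_\tau$, a threshold
$\Theta=L^{O(1)}$, and a power of two $B=L^{O(1)}$ with $B\ge2L^6$ are chosen in
the analysis. A \emph{float} is a number $m2^j$, where $m$ and $j$ are integers and
$|m|\le B$. The intended size of the noise at time $t$ is
\[
 \sigma_t=\begin{cases}e^{-t/2}&t\le\tau,\\ e^{-\tau/2}\,e^{t-\tau}&t\ge\tau.\end{cases}
\]
A counter value $\gamma$ stands for the time $\frac12\ln\gamma$. Let
$\theta(\gamma)$ be the largest power of two that is at most
$\sigma_{(\ln\gamma)/2}$.

\paragraph{States.}
The state of a node $u$ has three fields:
\begin{itemize}
\item A \emph{counter} $\gamma_u$, which is a float, initially $1$. The node is
\emph{late} if $\gamma_u\ge e^{2\tau}$.
\item A \emph{value} $z_u$, which is a sum of two floats, initially $\pm1$. The
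node \emph{votes} for the sign of $z_u$ if $|z_u|>\Theta\,\theta(\gamma_u)$, and
abstains otherwise.
\item A \emph{confidence} $c_u\in\{-H,\dots,H\}$, initially $0$. The node is
\emph{decided} if $|c_u|=H$. It outputs black if $c_u>0$, and white otherwise.
\end{itemize}

\paragraph{The state transition function.}
When $u$ and $v$ interact, they apply the following rules in order. Being late,
voting, and being decided refer to the states before the interaction.
\begin{enumerate}
\item Both counters become $\gamma'$, the largest float that is at most
$\gamma_u+\gamma_v$.
\item If $v$ is late, then $z_u$ is doubled. If $u$ is late, then $z_v$ is doubled.
\item Let $x$ and $x'$ be the two values, where $|x|\ge|x'|$. If $x\ne0$ and $x'$
is a float, then the nodes make a \emph{transfer}. Let $P$ be the least power of
two with $P\ge|x|$. Round $(x-x')/2$ towards zero to a multiple $r$ of
$\max\{\theta(\gamma'),P/B\}$, and replace $x$ by $x-r$ and $x'$ by $x'+r$.
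\item If exactly one node is decided, then the other copies its confidence. If
neither is decided and both vote for the same sign $\varepsilon$, then both
confidences become
$\varepsilon\,(1+\max\{0,\min\{\varepsilon c_u,\varepsilon c_v\}\})$. If neither is
decided and they do not vote for the same sign, then both confidences become $0$.
\end{enumerate}
If $|x|=|x'|$, then both orders in rule 3 give the same result, so the protocol is
symmetric. To keep the state set finite we add two \emph{caps}: rule 1 uses
$\min\{\gamma_u+\gamma_v,n^7\}$, and rule 2 does not double a value whose absolute
value exceeds $n^2$. Rule 4 is a variant of the level counters used to elect a
junta~\cite{GS} and in the buffers of~\cite{GGS}.

\begin{lemma}\label{lem:states}
Every value remains a sum of two floats, and the protocol has $\log^{O(1)}n$
states.
\end{lemma}

\begin{proof}
We first recall a classical fact~\cite{Dekker}. Let $x=m2^j+m'2^{j'}$ be a sum of
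two floats with $j\ge j'$, and let $x_1$ be a float nearest to $x$. Then $x-x_1$ is
a float. Indeed, either $x_1=x$ or $|x_1|\ge B2^{j'}$, and in both cases $x_1$ is a
multiple of $2^{j'}$. Moreover, $|x-x_1|\le|x-m2^j|\le B2^{j'}$.

In a transfer, $x_1$ and $r$ are multiples of $P/B$ of absolute value at most $P$,
and they do not have opposite signs. So $r$ and $x_1-r$ are floats. Hence, $x'+r$
and $x-r=(x_1-r)+(x-x_1)$ are sums of two floats.

Every value has absolute value at most $2n^2$, and is a multiple of the smallest
possible $\theta(\gamma)$, which is at least $1/n$. The floats $x_1$ and $x-x_1$
are then multiples of the same unit and are $O(n^2)$ in absolute value. So there
are $O(B^2\log^2n)$ values. There are $O(B\log n)$ counters and $2H+1$ confidences.
\end{proof}

\subsection{Analysis}

By symmetry, assume that the majority is black, with gap $d_0\ge d$. We only
consider times $t\le3\ln n$. We ignore the caps for now, and return to them at the
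end. When we bound a drift using a property that was shown to hold with good
probability, the process is stopped at the first step at which that property
fails.

The following lemma, which is proved in Section~\ref{sec:clock}, plays the role of
the power-of-two choices bounds in~\cite{BKKP}.

\begin{lemma}\label{lem:clock}
There is a constant $C$ for which the following holds. Let $\eta=L^{-a}$ for a
constant $a\ge6$. Suppose that every node holds a number $x_u\ge0$, initially $1$,
and that in every step the two nodes replace their numbers by a common number
$x'\le x_u+x_v$. Then, w.h.p., at all times $t\le3\ln n$:
\begin{enumerate}
\item[(a)] Every node has $x_u\le L^2e^{2t}$.
\item[(b)] All but $13\eta n$ nodes have $x_u\ge\eta^Ce^{2t}$, provided that
$x'\ge\max\{x_u,x_v,(1-L^{-6})(x_u+x_v)\}$ in every step that avoids an exceptional
set. This set has at most $\eta n$ nodes and is determined before the step.
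\end{enumerate}
\end{lemma}

The lemma applies to the counters, with empty exceptional sets. By (a), no node is
late up to time $t_0=\tau-2\ln L$. By (b) with $\eta=L^{-7}$, there is a time
$t_1=\tau+O(\ln L)$ from which on all but $n/L^6$ nodes are late.

\paragraph{The signal.}
For the analysis, give every node a number $m_u$, initially $d_0/n$. These numbers
are doubled as in rule 2 and then averaged exactly. Their intended size is
$\mu_t=(d_0/n)\,e^{2\max\{0,t-\tau\}}$.

\begin{lemma}\label{lem:signal}
There is $A=L^{O(1)}$ such that, w.h.p., at every time $t$, all nodes have
$m_u\le A\mu_t$, and all but $13n/L^6$ nodes have $m_u\ge\mu_t/A$.
\end{lemma}

\begin{proof}
Until time $t_0$ we have $m_u=d_0/n$. The new number in a step is at most
$m_u+m_v$, so the upper bound follows from Lemma~\ref{lem:clock}(a), started at
time $t_0$. We always have $m_u\ge d_0/n$, which gives the lower bound until time
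$t_1$. At time $t_1$ let $x_u=1$ for all $u$. From then on, let $x'=x_u+x_v$ if
both nodes are late, and $x'=0$ otherwise. By induction, $m_u\ge(d_0/n)x_u$. Now
apply Lemma~\ref{lem:clock}(b) with $\eta=L^{-6}$, where the exceptional nodes are
those that are not late.
\end{proof}

\paragraph{Choosing the parameters.}
Take $A$ to be a constant power of $L$ that also satisfies
$A\ge L^3e^{7(t_1-t_0)}$, and from now on let $\eta=L^{-7}A^{-5}$. By
Lemma~\ref{lem:clock}, there is $\Lambda=L^{O(1)}$, with $\Lambda\ge L^2$, such that
w.h.p.\ at every time $t$ at most $13\eta n/L$ nodes have
$\gamma_u<e^{2t}/\Lambda$. We call these nodes \emph{lagging}. Every other node
satisfies
\begin{equation}\label{eq:theta}
 \sigma_t/\Lambda\le\theta(\gamma_u)\le\Lambda\sigma_t ,
\end{equation}
and so does the new counter $\gamma'$ when such a node interacts. Let
$\Theta=L^3A\Lambda^2$.

The ratio $\mu_t/\sigma_t$ starts at $d_0/n\le1$. It grows at rate $1/2$ until time
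$\tau$, and at rate $1$ afterwards. Let $t_2$ be the time at which it reaches
$4A\Theta\Lambda$, and let $t_3=t_2+6\ln L$. Then $\mu_t\le L^{O(1)}\sigma_t$ for
$t\le t_3$. Since $\mu_t/\sigma_t\ge(d/n)e^{t-\tau/2}$,
\begin{equation}\label{eq:t3}
 t_3\le\ln(n/d)+\tau/2+O(\ln L).
\end{equation}
None of the constants so far depends on $c_\tau$ or on $B$. By~\eqref{eq:t3},
$2(t_3-t_0)\le\ln n-c_\tau\ln L+O(\ln L)$. So we can choose $c_\tau\ge2$ such that
\begin{equation}\label{eq:short}
 e^{2(t_3-t_0)}\le n/L^2 .
\end{equation}

\paragraph{The noise.}
A transfer requires the smaller value to be a single float, so most values must
not have bits far below $\sigma_t$. This is the case because doubling moves the
lowest bit of a value up by two positions per unit of time, while $\sigma_t$ moves
up by only $\log e<1.5$ positions.

\begin{lemma}\label{lem:bits}
There is $\Lambda'=L^{O(1)}$, independent of $B$, for which the following holds with
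probability $1-O(1/L)$. At every time $t$, all but $O(\eta n)$ values are multiples
of a power of two that is at least $\sigma_t/\Lambda'$.
\end{lemma}

\begin{proof}
By a Chernoff bound, w.h.p.\ only $O(\eta n)$ interactions involve a lagging node.
Discard all nodes that take part in these interactions.

After time $t_1$, a given value is doubled in each step with probability at least
$1.9/n$. Since $1.9(1-e^{-0.4})>0.4\cdot1.5$, the probability that it is doubled
fewer than $1.5j-b$ times in a given interval of length $j$ is at most $e^{-0.4b}$.
Take a union bound over the $O(L^2)$ intervals with integer endpoints. For a
suitable $b=O(\ln L)$, with probability at least $1-\eta/L$, the value is doubled at
least $1.5j-b$ times in every interval of every length $j$ after $t_1$. Discard the
nodes for which this fails. With probability at least $1-1/L$ there are at most
$\eta n$ of them.

The value of a remaining node at time $t$ is the sum of its input and of its
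signed transfers, each multiplied by $2$ once for every later doubling.
By~\eqref{eq:theta}, a term that was added at time $t'$ was then a multiple of a
power of two that is at least $\sigma_{t'}/\Lambda$. Let $j$ be the length of the
part of $[t',t]$ after $t_1$. The term has since been doubled at least $1.5j-b$
times, whereas $\sigma_t/\sigma_{t'}\le e^{t_1-\tau}e^j\le L^{O(1)}2^{1.5j}$.
\end{proof}

Let $y_u=z_u-m_u$, $V=\sum_uy_u^2$, and
$\nu_t^2=\Lambda^2\sigma_t^2+\eta A^2\mu_t^2$.

\begin{lemma}\label{lem:noise}
For a large enough $B=L^{O(1)}$, with probability $1-O(1/L)$, we have
$V\le An\nu_t^2$ at all times $t\le t_3$.
\end{lemma}

\begin{proof}
Consider a step at a time $t\le t_3$ at which the bound holds. Then
$\sum_uz_u^2\le2V+2nA^2\mu_t^2\le L^{O(1)}n\sigma_t^2$, so all but $\eta n$ nodes
have $|z_u|\le L^{O(1)}\sigma_t$. Call a node \emph{bad} if it is lagging or if its
value is not a float. By Lemma~\ref{lem:bits}, we can choose $B=L^{O(1)}$, with
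$B\ge1/\eta$, such that only $O(\eta n)$ nodes are bad.

Let $a_u,a_v\in\{1,2\}$ be the factors that rule 2 applies to $z_u$ and $z_v$. Rule
3 preserves the sum, so the new values are $(a_uz_u+a_vz_v)/2\pm\delta$ for some
$\delta\ge0$. Therefore,
\begin{equation}\label{eq:dv}
 \Delta V=\Big(\tfrac12(a_uy_u+a_vy_v)^2-y_u^2-y_v^2\Big)+2\delta^2 .
\end{equation}
Let $x,x'$ be as in rule 3. We always have $\delta\le|x|$. If the node holding $x'$
is not bad, then $\delta\le\Lambda\sigma_t+2|x|/B$. Every node has a bad partner
with probability $O(\eta)$, and so
\[
 \E[\delta^2]=O\Big(\Lambda^2\sigma_t^2+\frac\eta n\sum_uz_u^2\Big)
 =O(\nu_t^2+\eta V/n).
\]

Let $U=\sum_uy_u$, and let $J$ be the expectation of the parenthesis
in~\eqref{eq:dv}. There are three cases.
\begin{itemize}
\item Before $t_0$ we have $a_u=a_v=1$ and $U=0$. So $\E[y_uy_v]\le0$ and
$J\le-V/n$.
\item Between $t_0$ and $t_1$ we use only $a_u,a_v\le2$, which gives $J\le6V/n$.
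\item After $t_1$, let $\hat y_u=2y_u$ for late nodes and $\hat y_u=y_u$ for the
others. Then $a_ua_vy_uy_v=\hat y_u\hat y_v$. By Cauchy--Schwarz,
$(\sum_u\hat y_u)^2\le8U^2+2nV/L^6$. So $J\le(2+O(L^{-6}))V/n+O(U^2/n^2)$.
\end{itemize}

Next we bound $U$, which is changed only by rule 2. Let $N$ be the number of late
nodes, and let $U'$ be the sum of $y_u$ over them. A node doubles when its partner
is late, so
\[
 \E[\Delta U]=\frac{2(NU-U')}{n(n-1)},\qquad |U'|\le\sqrt{nV},\qquad
 \E[(\Delta U)^2]\le\frac{4V}n .
\]
Since $2|U|\sqrt{nV}\le U^2+nV$, it follows that
$\E[\Delta(U^2)]\le(4+O(1/n))U^2/n+7V/n$.

Let $Z=V+e^{-2(t-t_0)}U^2/L$. By~\eqref{eq:short}, $U^2/n^2\le Z/(Ln)$. Combining
the bounds above, there is a constant $c$ such that
\[
 \E[\Delta Z]\le(\kappa_t+c/L)\,Z/n+O(\nu_t^2),
\]
where $\kappa_t$ equals $-1$, $6$ and $2$ in the three cases. Let
\[
 R_t=\nu_t^2\,\exp\big(ct/L+7\,|[0,t]\cap[t_0,t_1]|\big).
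\]
The ratio $\nu_t/\sigma_t$ is nondecreasing, so the logarithmic derivative of $R_t$
is at least $\kappa_t+c/L$. Hence, $\E[\Delta(Z/R)]\le O(1)$. Initially
$Z/R\le n$, and there are $O(nL)$ steps. So the probability that $Z/R$ ever exceeds
$nL^2$ is $O(1/L)$. As long as it does not, $V\le nL^2R_t\le An\nu_t^2$, which is
the bound assumed at the start of the proof.
\end{proof}

\begin{corollary}\label{cor:votes}
With probability $1-O(1/L)$, at every time $t\le t_3$ only $O(n/L^6)$ nodes vote
white, and at every time $t\in[t_2,t_3]$ all but $O(n/L^6)$ nodes vote black.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:noise} and the choice of $\eta$ and $\Theta$, all but $n/L^6$
nodes have $|y_u|\le L^3\sqrt A\,\nu_t\le\Theta\sigma_t/\Lambda+\mu_t/(2A)$. So, by
Lemma~\ref{lem:signal}, all but $O(n/L^6)$ nodes satisfy both~\eqref{eq:theta} and
$z_u\ge\mu_t/(2A)-\Theta\sigma_t/\Lambda$. Such a node does not vote white. If
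$t\ge t_2$, then it has $z_u>\Theta\Lambda\sigma_t$, and so it votes black.
\end{proof}

\paragraph{The decision.}
The next lemma is a layered induction in the style of Azar et al.~\cite{ABKU}.

\begin{lemma}\label{lem:nowrong}
W.h.p., no node reaches confidence $-H$ as long as at most $n/L^2$ undecided nodes
vote white at each step.
\end{lemma}

\begin{proof}
Stop when the condition fails or when some node reaches $-H$. Let $\beta_0=L^{-2}$
and $\beta_{j+1}=\max\{36L\beta_j^2,\,4\log n/n\}$. We show that, for $1\le j<H$, at
most $\beta_jn$ nodes ever have confidence at most $-j$. A step that produces a
confidence of at most $-(j+1)$ needs two undecided white voters if $j=0$, and two
nodes with confidence at most $-j$ if $j\ge1$. While the bound for $j$ holds, this
has probability at most $\beta_j^2$. There are at most $3nL$ steps. By a Chernoff
bound, with probability at least $1-n^{-2}$, at most
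$\max\{18nL\beta_j^2,2\log n\}$ of them are of this kind. This proves the bound for
$j+1$.

Since $36L\beta_0\le1/2$, we have $\beta_j\le\max\{2^{-2^j},4\log n/n\}$. In
particular, $\beta_{H-1}=O(\log n/n)$. Given the bounds above, confidence $-H$ is
reached with probability at most $3nL\beta_{H-1}^2=O(L^3/n)$.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $n$ and $1\le d\le n$, there is a deterministic symmetric protocol with
$\log^{O(1)}n$ states that has the following property. On every input with gap at
least $d$, with probability $1-O(1/\log n)$, the protocol stabilizes to the majority
color within $T(n,d)+O(\log\log n)$ time.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:votes} and Lemma~\ref{lem:nowrong}, we may assume that no node
decides white until time $t_3$. Let $Q$ be the sum of $4^{-\max\{c_u,0\}}$ over the
undecided nodes. In a step in which some node is decided, or in which both nodes
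vote black, the joint contribution of the two nodes to $Q$ is at least halved. Any
other step increases $Q$ by at most $2$. So, during $[t_2,t_3]$,
\[
 \E[\Delta Q]\le-Q/n+O(L^{-6}).
\]
Since $t_3-t_2=6\ln L$, Markov's inequality shows that $Q\le n/L^5$ at time $t_3$,
with probability $1-O(1/L)$. Then at most $4^HQ\le n/L^2$ nodes are undecided.

Up to time $t_3$, the counters are at most $L^2n^6$. Also, $\sigma_t^2\le n$
by~\eqref{eq:short}, and so $\sum_uz_u^2\le L^{O(1)}n^2$. Thus, the caps have no
effect up to time $t_3$. The rest of the proof uses only rule 4.

After $t_3$, the number $N$ of undecided nodes stays at most $n/L^2$. So
Lemma~\ref{lem:nowrong} continues to apply, and $\E[\Delta N]\le-2(1-L^{-2})N/n$. At
time $t_3+\frac12\ln n$ the expectation of $N$ is $O(L^{-2})$. Hence, with
probability $1-O(1/L)$, all nodes have decided black by then, and no output can
change again. By~\eqref{eq:t3},
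\[
 t_3+\frac12\ln n\le\ln\frac nd+\max\Big\{0,\frac12\ln\frac n{d^2}\Big\}
 +\frac12\ln n+O(\ln L)=T(n,d)+O(\log\log n).\qedhere
\]
\end{proof}

\section{Improvement to an Always Correct Protocol}\label{sec:stable}

The protocol of Section~\ref{sec:upper} may err. As in~\cite{BKKP}, we run a slow
protocol in the background. Ours uses the exact value of $n$, and it never produces
a wrong answer, even temporarily. It is a variant of the succinct threshold
protocol of Blondin et al.~\cite{BEJ}.

Let $h=\lfloor n/2\rfloor+1$. A \emph{prefix} is a number strictly between $0$ and
$h$ that is obtained from $h$ by setting all bits below some position to zero. A
number is \emph{admissible} if it is a prefix or a power of two smaller than $h$.
Every node keeps its input color, a \emph{count} that is initially $1$, and a bit
that flips in each of its interactions.

Suppose that two nodes with the same input color, different bits, and positive
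counts $a$ and $a'$ interact. If $a+a'\ge h$, then they create a
\emph{certificate} for their color. Otherwise, if $a+a'$ is admissible, then they
\emph{merge}: the node whose bit is $1$ takes the count $a+a'$, and the other takes
$0$. Certificates are broadcast. A node that holds a certificate outputs its color,
and every other node takes its output from Section~\ref{sec:upper}. These rules are
symmetric, and they multiply the number of states by $O(\log n)$.

\begin{corollary}\label{cor:stable}
The protocol in Theorem~\ref{thm:upper} can be chosen so that, in addition, it
stabilizes to the majority color with probability $1$ on every input of size $n$
with a positive gap.
\end{corollary}

\begin{proof}
The total count of each color is preserved, so only the majority color can get a
certificate. Hence, once all nodes have decided for the majority color, no output
can change, and the time bound is unaffected.

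It remains to show that a certificate is created with probability $1$. Suppose that
no two positive counts of the majority color have a sum that is admissible or at
least $h$. Then at most one of these counts is a prefix, and the others are distinct
powers of two below the top bit of $h$. If there is no prefix, then the total is
less than $h$. Otherwise, let $a$ be the prefix and let $2^j$ be the top bit of
$h-a$. All other counts are less than $2^j$, so the total is less than
$a+2^j\le h$. Both cases are impossible, since the total is at least $h$.

So a suitable pair of counts always exists. If the two nodes have equal bits, then
one of them can first interact with a third node. Thus, from every configuration, a
merge or a certificate occurs within two steps with positive probability. There are
at most $n$ merges, and the corollary follows.
\end{proof}

\section{The Additive Clock}\label{sec:clock}

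It remains to prove Lemma~\ref{lem:clock}.

\begin{proof}[Proof of part (a)]
By monotonicity, we may assume that $x'=x_u+x_v$ in every step. Let
$k=\lfloor\frac12\log n\rfloor$ and
\[
 \lambda=1+\frac{2k}n+\frac{k^2(k+1)2^k}{n(n-1)} .
\]
We show by induction on $i$ that, after $i$ steps, all distinct nodes
$v_1,\dots,v_r$ and positive integers $k_1+\dots+k_r=k$ satisfy
\[
 \E\Big[\prod_jx_{v_j}^{k_j}\Big]\le\lambda^i\prod_jk_j! .
\]
Condition on the pair chosen in the last step. If it avoids the list, then the
bound for $i-1$ applies. With probability at most $2/n$, it consists of $v_j$ and a
node outside the list. Since $\sum_l\binom{k_j}l\,l!\,(k_j-l)!=(k_j+1)\,k_j!$, the
binomial theorem shows that the bound is then multiplied by $k_j+1$. With
probability at most $k^2/(n(n-1))$, the pair consists of two nodes $v_j,v_l$ of the
list. The bound is then multiplied by
$(k_j+k_l+1)!/(k_j!\,k_l!)\le(k+1)2^k$. This completes the induction.

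For $i=nt\le3n\ln n$ we have $\lambda^i\le2e^{2kt}$. Since $k\le L$, it follows that
$\Pr[x_u>L^2e^{2t}]\le2\,k!/L^{2k}\le2L^{-k}=n^{-\omega(1)}$. Take a union bound over
all nodes and steps.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $\Sigma=\sum_ux_u$. Under the rule $x'=x_u+x_v$ we would have
$\E[\Delta\Sigma]=2\Sigma/n$. While (a) holds, the actual drift is smaller by
$O((\eta+L^{-6})L^2e^{2t})$. So $(1+2/n)^{-i}\,\Sigma$ has drift at least
$-O(L^{-4})$, and its increments are $O(L^2)$. By Azuma's inequality, w.h.p.,
$\Sigma\ge ne^{2t}/2$ at all times. Together with (a), this shows that at every time
$t'$ at least $n/(4L^2)$ nodes have $x_u\ge e^{2t'}/4$.

Fix $t'$, and let $N$ be the number of nodes with $x_u\ge e^{2t'}/4$ at later times.
A step that avoids the exceptional set does not decrease $N$, and it increases $N$ if
exactly one of its nodes is counted. Any other step decreases $N$ by at most $2$, and
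such a step has probability at most $2\eta$. Hence,
$\E[\Delta N]\ge2N(n-N)/n^2-6\eta$, and so
\[
 \E[\Delta N]\ge\frac{\min\{N,n-N\}}{2n}\qquad\text{whenever }\quad
 \frac n{8L^2}\le N\le(1-12\eta)n .
\]
By Azuma's inequality, w.h.p., for every $t'$ and over every interval, the change of
$N$ differs from the sum of its drifts by at most $n^{2/3}=o(\eta n)$. So $N$ grows by
a constant factor per unit of time until it reaches $n/2$. Then $n-N$ shrinks by a
constant factor per unit of time until it reaches $12\eta n$, and afterwards it stays
at most $13\eta n$. This takes at most $C'\ln(1/\eta)$ time, for an absolute constant
$C'$.

Given $t$, apply this with $t'=\max\{0,t-C'\ln(1/\eta)\}$. If $t'=0$, then $N=n$ from
the start. In both cases, at time $t$, all but $13\eta n$ nodes have
$x_u\ge e^{2t'}/4\ge\eta^{2C'+1}e^{2t}$.
\end{proof}

\end{document}
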